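# The Rule of Omega Grounded Arithmetic Is the Weakest Logical Rule That Decides Halting Uniformly, up to True Π₁ Sentences

Claude

*Autonomous unpublished manuscript*

Ford obtains the grounded arithmetic OGA from RGA by adding one rule, ATI, so that the system can certify that its unbounded searches have answers. The rule exceeds that purpose, since it applies to every decided predicate, computable or not. We show that logic alone cannot avoid the excess. If a set of first-order natural-deduction schemata lets RGA prove the single sentence "every halting question is decided", then it derives all of ATI from one true Π₁ sentence. Without that sentence it still proves every termination claim of OGA, possibly under another primitive recursive definition of the same search. The hypothesis is sharp in two ways: weaker logical rules can decide all totality questions one at a time, and can uniformly decide any given Turing-incomplete search. In Heyting arithmetic the Π₁ sentence can be eliminated: every intermediate predicate logic that yields Σ₁ excluded middle yields all of Peano arithmetic.

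## 1 Introduction

In grounded arithmetic, excluded middle has to be proved case by case. A formula $t$ is *decided* when $t\vee\neg t$ is derivable. Reflective Grounded Arithmetic (RGA) decides equations between numbers, but in general it does not decide whether a search succeeds. Ford [5] fills this gap with the rule ATI, which declares a universal statement decided when all its instances are. He calls the resulting system OGA, and describes the rule as the "weakest natural means" to that end.

**The question.** That description is not proved in [5], and there is reason to doubt it. Deciding the searches uses ATI only on primitive recursive predicates. But ATI also applies to its own conclusions, and so decides the whole arithmetical hierarchy. One would expect a more economical rule to stop after the first step.

**The lower bound.** Up to true Π₁ sentences, no logical rule does. A *logical rule* is a natural-deduction schema written with predicate letters, equality, connectives and quantifiers, and usable under arbitrary hypotheses. It may discharge assumptions and have any quantifier complexity. Let $H$ be the sentence saying that every halting question is decided. We prove that any set of logical rules which gives $H$ over RGA also gives ATI, from one true Π₁ sentence. The set need not be finite, enumerable or sound.

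**Why it holds.** We test rules on *forks*: Kripke models with a root and two leaves, whose domain grows at just one leaf. Rules valid on all forks cannot prove $H$, because a machine that never halts can halt in a nonstandard model placed at the growing leaf. A rule that fails on a fork can be made to decide a universal. We list the elements of the fork, and let the new elements appear only after a counterexample to the universal has been seen. The rule's conclusion then has to reveal which leaf we are in. The sentence $H$ is what lets RGA construct the fork.

**Contributions.**

- A characterization of the logical rules that derive ATI from $H$ and true Π₁ sentences: they are exactly those that fail on a fork (Theorem 3.2).
- The lower bound (Theorem 3.3), and a form of it for termination claims that needs no added sentence (Corollary 3.4).
- Logical rules weaker than ATI that decide each totality question, and uniformly decide any given Turing-incomplete search (Theorem 6.1).
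- A gap theorem for Heyting arithmetic: no intermediate predicate logic axiomatizes a theory that contains Σ₁ excluded middle and falls short of PA (Theorem 7.1).

**AI disclosure:** this paper was written by an AI system. Its proofs have not been machine-checked.

## 2 Background: RGA and OGA

### 2.1 The Calculus

We use the rules printed in [5], with named variables, and regard every term of the grammar as well-formed. We use none of the semantic theorems of [5]. Terms, which also serve as formulas, are

$$t::=x\mid\bot\mid 0\mid St\mid t=t\mid\neg t\mid t\vee t\mid\lambda x.t\mid t\,t\mid\mathcal R\mid\mathcal A .$$

Here $\bot$ is a divergent term, $\mathcal R$ is the recursor and $\mathcal A$ is the quantifier. We write $t\,\mathsf N$ for $t=t$ and $t\,\mathsf B$ for $t\vee\neg t$. We write $\forall x.b$ for $\mathcal A(\lambda x.b)$, and define $\wedge$ and $\exists$ by De Morgan duality. The *head steps* are

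$$(\lambda x.b)\,t\triangleright b[t],\qquad \mathcal R\,a\,h\,0\triangleright a,\qquad \mathcal R\,a\,h\,(Sn)\triangleright h\,n\,(\mathcal R\,a\,h\,n)$$

for numerals $n$, with any further arguments carried along.

Judgments are $\Gamma\vdash c$ with $\Gamma$ finite. In the following list of RGA's rules, $\Rightarrow$ is inference in a fixed context.

- *Structure.* Hypothesis, weakening, cut, and substitution of a term for a variable throughout a judgment.
- *Truth values.* $a\Leftrightarrow a=1$ and $\neg a\Leftrightarrow a=0$.
- *Connectives.* Introduction and elimination of $\vee$; $\ a,\neg a\Rightarrow c$; $\ a\Leftrightarrow\neg\neg a$; $\ \neg(a\vee b)\Leftrightarrow\neg a,\neg b$.
- *Equality.* Symmetry of $=$ and $\ne$; $\ a=b,\,p[a]\Rightarrow p[b]$; $\ a\,\mathsf N,b\,\mathsf N\Leftrightarrow(a=b)\,\mathsf B$.
- *Numbers.* $0\,\mathsf N$; $\ a\,\mathsf N\Leftrightarrow Sa\,\mathsf N$; $\ a\,\mathsf N\Rightarrow Sa\ne0$; $\ a\ne b\Leftrightarrow Sa\ne Sb$; $\ Sa=Sb\Rightarrow a=b$; $\ \bot\,\mathsf N\Rightarrow c$.
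- *Induction.* From $c[0]$, $a\,\mathsf N$, and a derivation of $c[Sx]$ from $x\,\mathsf N,c[x]$ with $x$ fresh, infer $c[a]$.
- *Computation.* If $c\triangleright c'$, then $c\Leftrightarrow c'$, $\ \neg c\Rightarrow\neg c'$ and $c'\,\mathsf N\Rightarrow c=c'$. Also infer $\mathcal R\,a\,h\,(Sm)=h\,m\,(\mathcal R\,a\,h\,m)$ when $m$ and the right side satisfy $\mathsf N$.
- *Quantifier.* Infer $\mathcal Af$ from a derivation of $fx$ from $x\,\mathsf N$, with $x$ fresh. Also $\mathcal Af,\,a\,\mathsf N\Rightarrow fa$ and $\neg(fa),\,a\,\mathsf N\Rightarrow\neg\mathcal Af$. Eliminate $\neg\mathcal Af$ by assuming $x\,\mathsf N,\neg(fx)$ for a fresh $x$.

OGA adds

$$\forall x.(ux)\,\mathsf B\ \Rightarrow\ (\mathcal Au)\,\mathsf B.\tag{ATI}$$

### 2.2 Ordinary Reasoning Inside RGA

Call a term $t(\vec x)$ *total over* $\Gamma$ if $\Gamma,\vec x\,\mathsf N\vdash t\,\mathsf N$, with $\vec x$ fresh for $\Gamma$.

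**Lemma 2.1 (derived rules).** *The following hold in RGA.*

*(a) $\wedge,\vee,\forall,\exists$ obey the usual introduction and elimination rules, with quantifiers ranging over $\mathsf N$, and the De Morgan laws. Moreover $\mathcal Au\dashv\vdash\forall x.ux$ and $\neg\mathcal Au\dashv\vdash\exists x.\neg ux$.*

*(b) $t\,\mathsf B\vdash t=0\vee t=1$. Thus a decided predicate is its own total characteristic function.*

*(c) Primitive recursive arithmetic (PRA), with extra function symbols for terms total over $\Gamma$, is available over $\Gamma$.*

*Proof.* Symmetry and substitution of equals give transitivity, $a=b\vdash a\,\mathsf N$, and congruence for numbers. If $c\triangleright c'$, then $\neg c'$ gives $c'=0$, hence $c=c'$, hence $\neg c$. So head steps preserve negations in both directions, and (a) follows by unfolding the abbreviations. Part (b) follows from the truth-value rules by cases.

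For (c), total terms compose by substitution and cut. If $a$ and $t(x,y)$ are total, induction on $m$ and the computation rules show that $\mathcal R\,a\,(\lambda x.\lambda y.t)\,m$ is total and satisfies the recursion equations. Equations between numbers are decided, and $\neg$ and $\vee$ preserve decidedness. So classical propositional logic applies to them, by cases. The successor rules and induction supply the rest. ∎

We identify primitive recursive definitions with the terms so obtained. A *Π₁ sentence* is $\forall x.P(x)$ with $P$ primitive recursive, and $\Pi$ is the set of true ones. Finitely many members of $\Pi$ can be merged into one.

Let $T(k,y)$ be the standard predicate "machine $k$ halts on blank tape within $y$ steps", and put

$$H\ :=\ \forall k.(\exists y.T(k,y))\,\mathsf B .$$

Up to coding, $H$ is an instance of Ford's schematic Σ₁ decidedness lemma (`rrep_decided_gen`). It follows from one use of ATI, and it implies the other instances.

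**Lemma 2.2.** *For primitive recursive $P$, RGA derives $H\vdash\forall x.(\exists y.P(x,y))\,\mathsf B$.*

*Proof.* Let machine $k(x)$ search for $y$ with $P(x,y)$. For a suitable primitive recursive time bound $t$, PRA proves that $P(x,y)$ implies $T(k(x),t(x,y))$, and that $T(k(x),z)$ implies $\exists y\le z\,P(x,y)$. Argue by cases on $H$ at $k(x)$. ∎

## 3 Logical Rules and the Lower Bound

### 3.1 Logical Rules

A *schematic formula* is built from literals $P(\vec x)$, $\neg P(\vec x)$, $x=y$, $x\ne y$ by $\wedge,\vee,\forall,\exists$, where $P$ ranges over predicate letters. By Lemma 2.1(a), nothing is lost by negating only atoms. A *logical rule* is a schema

$$\frac{\Gamma,\vec y_1\,\mathsf N,\alpha_1\vdash\beta_1\qquad\cdots\qquad\Gamma,\vec y_m\,\mathsf N,\alpha_m\vdash\beta_m}{\Gamma\vdash\beta}$$

with schematic $\alpha_i,\beta_i,\beta$. Any $\alpha_i$ may be absent. The $\vec y_i$ are eigenvariables, and the other free variables are *parameters*.

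In an instance, $\Gamma$ is arbitrary and each letter is replaced by an arbitrary term, avoiding capture. Each parameter is replaced by a term $t$, with the extra premise $\Gamma\vdash t\,\mathsf N$. Eigenvariables must be fresh for $\Gamma$ and for the substituted terms.

The connective and quantifier rules of RGA have this form, up to Lemma 2.1(a). So does ATI.

A system *derives ATI from* a set $E$ of sentences if, for every term $u$, it derives $E',\forall x.(ux)\,\mathsf B\vdash(\mathcal Au)\,\mathsf B$ for some finite $E'\subseteq E$.

### 3.2 Forks

A *fork* has a root $\mathsf r$ and two leaves, $\mathsf s$ (same) and $\mathsf g$ (grown). Their domains are $D_{\mathsf r}=D_{\mathsf s}=D\subseteq D_{\mathsf g}$, with $D$ and $D_{\mathsf g}\setminus D$ both countably infinite. Each node assigns disjoint relations to $P$ and $\neg P$, and the relations at the root are contained in those at each leaf. Equality is identity.

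Forcing, written $w\Vdash\varphi$, is computed at each node as ordinary satisfaction, with one exception:

$$\mathsf r\Vdash\forall x.\psi\quad\text{iff}\quad \mathsf r\Vdash\psi(c)\text{ for all }c\in D,\ \text{ and }\ \mathsf g\Vdash\psi(c)\text{ for all }c\in D_{\mathsf g}.$$

By induction, whatever the root forces, both leaves force.

Fix parameters in $D$. The $i$-th premise of a rule *holds* if, at every node $w$ and for all $\vec y_i$ in $D_w$, $w\Vdash\alpha_i$ implies $w\Vdash\beta_i$. The rule is *fork-valid* if, for every fork and choice of parameters, $\mathsf r\Vdash\beta$ whenever all its premises hold.

**Lemma 3.1.** *A fork-valid rule is valid, in the same sense, in every one-node model with a countably infinite domain.*

*Proof.* Put the model at $\mathsf r$ and $\mathsf s$. At $\mathsf g$ put a countable elementary extension with infinitely many new elements. By elementarity the premises transfer to $\mathsf g$, and forcing at $\mathsf r$ agrees with satisfaction in the model. ∎

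### 3.3 The Main Theorems

**Theorem 3.2 (dichotomy).**

*(a) If a logical rule $\rho$ is not fork-valid, there is $C\in\Pi$ such that $\mathrm{RGA}+\rho$ derives ATI from $\{C,H\}$.*

*(b) RGA with all fork-valid rules does not derive $H$ from $\Pi$, and does not derive ATI from $\Pi\cup\{H\}$.*

Sections 4 and 5 prove the two parts. We first draw the consequences.

**Theorem 3.3 (lower bound).** *For any set $\mathcal L$ of logical rules, the following are equivalent.*

*(i) $\mathrm{RGA}+\mathcal L$ derives $H$ from true Π₁ sentences.*

*(ii) $\mathrm{RGA}+\mathcal L$ derives ATI from a single true Π₁ sentence.*

*Proof.* Assume (i). By Theorem 3.2(b), some rule of $\mathcal L$ is not fork-valid. Apply Theorem 3.2(a), cut $H$, and merge the Π₁ sentences. The converse holds because ATI gives $H$. ∎

**Corollary 3.4 (no added sentence).** *Let $\mathcal L$ be a set of logical rules such that $\mathrm{RGA}+\mathcal L$ proves $H$. There is $C\in\Pi$ such that $\mathrm{RGA}+\mathcal L$ proves $\neg C\vee\varphi$ for every theorem $\varphi$ of OGA. If OGA proves $\forall x\exists y.P(x,y)$ with $P$ primitive recursive, then $\mathrm{RGA}+\mathcal L$ proves $\forall x\exists y.P'(x,y)$ for some primitive recursive definition $P'$ of the same predicate.*

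*Proof.* Take $C=\forall y.c(y)$ from Theorem 3.3. Adding $C$ to every context turns an OGA proof of $\varphi$ into a derivation of $C\vdash\varphi$ in $\mathrm{RGA}+\mathcal L$. By Lemma 2.2, $C$ is decided, so $\neg C\vee\varphi$ follows by cases. For the last claim, let $P'(x,y)$ be $P(x,y)\vee\neg c(y)$. ∎

Theorem 3.2 also shows that ATI cannot be divided among weaker rules. If a set of logical rules derives it from $\Pi\cup\{H\}$, then a single member does. Part (b) shows too that the word "logical" is needed, since the bare axiom $H$ does not yield ATI.

## 4 A Rule That Fails on a Fork Yields ATI

Fix a rule $\rho$, and a fork and parameters $\vec c$ at which it fails. Let $\Phi$ be the finite set of subformulas of $\rho$.

### 4.1 Bringing the Fork Inside

A *counterexample* to $\forall x.\psi$ at a node is an element that violates the forcing clause there. At the root it is either some $c\in D$ with $\mathsf r\nVdash\psi(c)$, or some $c$ with $\mathsf g\nVdash\psi(c)$.

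**Lemma 4.1 (bounded witnesses).** *There is a primitive recursive function $\kappa$, depending only on $\Phi$, such that every fork is isomorphic to one with the following properties.*

- *$D_{\mathsf g}=\mathbb N$, and $D$ is the set of even numbers.*
- *At each node, with arguments at most $m$, each forced existential in $\Phi$ has a witness at most $\kappa(m)$, and each unforced universal in $\Phi$ has a counterexample at most $\kappa(m)$.*

*Proof.* Choose functions that pick witnesses and counterexamples. There are at most $q=3|\Phi|$ of them, of arity at most some $d$ determined by $\Phi$. Put $n_0=1$ and $n_{j+1}=n_j+q(2n_j)^d+1$.

Choose finite sets $X_0\subseteq X_1\subseteq\cdots$, where $X_j$ has exactly $n_j$ elements in $D$ and $n_j$ outside it. Require $X_{j+1}$ to contain all values of the functions on $X_j$, and the $j$-th element of a fixed enumeration of $D_{\mathsf g}$. Both parts of the domain are infinite, so padding achieves the exact counts. Number the elements so that $X_j=\{0,\dots,2n_j-1\}$ and $D$ receives the even numbers. Take $\kappa(m)=2n_{m+1}$. ∎

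Renumber the fork, and with it $\vec c$, in this way. A *table* is a function $\chi:\mathbb N\to\{0,1\}$ coding a bit $w[\varphi](\vec a)$ for each node $w$, formula $\varphi\in\Phi$ and tuple $\vec a$. The bits of literals are read from bits $w[P](\vec a)$ and $w[\neg P](\vec a)$, or from actual equality. A table is *correct* if:

1. $w[P](\vec a)$ and $w[\neg P](\vec a)$ never both hold. These bits persist from the root to the leaves. At $\mathsf r$ and $\mathsf s$ they fail on tuples with an odd entry.
2. On tuples from $D_w$, the bits at $w$ obey the forcing clauses, with witnesses and counterexamples bounded by $\kappa$.
3. With parameters $\vec c$, the bits satisfy the premises of $\rho$ at every node, and $\mathsf r[\beta](\vec c)$ fails.

Our fork provides a correct table. It need not be computable, which is why we need $H$.

**Lemma 4.2 (internal table).** *There are $C\in\Pi$ and a term $\chi$ such that, from $C$ and $H$, RGA derives that $\chi$ is total and is a correct table.*

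*Proof.* Because of the bound $\kappa$, correctness is a sequence of primitive recursive tests. Test $n$ reads only bits below a primitive recursive bound $\ell(n)>n$. Let $\mathcal T$ be the tree of binary strings $\sigma$ that pass every test $n$ with $\ell(n)\le|\sigma|$. Let $C$ say that $\mathcal T$ has a string of every length. This is a true Π₁ sentence.

Let $\mathrm{Ext}(\sigma)$ say that, for every $m$, some extension of $\sigma$ by $m$ bits lies in $\mathcal T$. By Lemma 2.2 it is decided, so by Lemma 2.1 it can be used in a primitive recursion. Let $\pi(0)$ be empty. Let $\pi(n+1)$ be $\pi(n)0$ if $\mathrm{Ext}(\pi(n)0)$, and $\pi(n)1$ otherwise.

We derive $\mathrm{Ext}(\pi(n))$ by induction, starting from $C$. In the nontrivial case, $\pi(n)0$ has no extension in $\mathcal T$ by $m_0$ bits, for some $m_0$. Given $m$, an extension of $\pi(n)$ in $\mathcal T$ by $1+\max(m,m_0)$ bits must then pass through $\pi(n)1$.

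Thus every $\pi(n)$ lies in $\mathcal T$. Let $\chi(n)$ be the last bit of $\pi(n+1)$. ∎

### 4.2 Letting a Universal Choose the Leaf

Fix a term $u$, and work in RGA under the hypotheses $C$, $H$ and $\forall x.(ux)\,\mathsf B$. Put

$$\mathrm{Yes}:=\mathcal Au,\qquad\mathrm{No}:=\neg\mathcal Au .$$

Our goal is $\mathrm{Yes}\vee\mathrm{No}$. We may not argue by cases on it, but we do have the following.

$(\ast)$ *If assuming $\mathrm{No}$ leads to a contradiction, then $\mathrm{Yes}$.*

Indeed, each $ux$ is decided, and $\neg ux$ gives $\mathrm{No}$. So $ux$ follows in both cases.

Define $e$ primitive recursively in the total function $u$. Put $e(x)=2x$ if $uk$ holds for all $k\le x$. Otherwise let $k\le x$ be least with $\neg uk$, and put

$$e(x)=\begin{cases}2(x-k)+1&\text{if }x<2k,\\ x&\text{if }x\ge2k.\end{cases}$$

Lemma 2.1 gives these facts inside RGA.

- The function $e$ is injective.
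- If $e(x)$ is odd, then $\mathrm{No}$.
- Under $\mathrm{Yes}$, $e$ maps onto the even numbers. Under $\mathrm{No}$, it maps onto all numbers.
- Every even number $2j$ is a value of $e$. Either $e(j)=2j$, or a counterexample $k\le j$ has been found and the previous fact applies.

We now choose a term for each letter. With $\vec a=e(\vec x)$, put

$$V^+:=\mathsf r[P](\vec a)\vee(\mathrm{Yes}\wedge\mathsf s[P](\vec a))\vee(\mathrm{No}\wedge\mathsf g[P](\vec a)).$$

Define $V^-$ in the same way from $\neg P$, and set

$$P^*(\vec x):=V^+\vee(\neg V^-\wedge\bot).$$

Let $\varphi^*$ be the result of this substitution in $\varphi$.

**Lemma 4.3 (simulation).** *Let $\varphi(\vec x)\in\Phi$, assume $\vec x\,\mathsf N$, and write $\vec a=e(\vec x)$. Under the standing hypotheses, RGA derives:*

1. *under $\mathrm{No}$: $\ \varphi^*(\vec x)\dashv\vdash\mathsf g[\varphi](\vec a)$;*
2. *under $\mathrm{Yes}$: $\ \varphi^*(\vec x)\dashv\vdash\mathsf s[\varphi](\vec a)$;*
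3. *if all of $\vec a$ are even: $\ \mathsf r[\varphi](\vec a)\vdash\varphi^*(\vec x)$;*
4. *if all of $\vec a$ are even: $\ \varphi^*(\vec x)\vdash\mathsf r[\varphi](\vec a)\vee\mathrm{Yes}\vee\mathrm{No}$.*

*Proof.* We use external induction on $\varphi$. Table bits and parities are decided, so we may argue by cases on them.

*Literals.* Equality literals follow from the injectivity of $e$. Each of $\bot$ and $\neg\bot$ gives $\bot\,\mathsf N$, and hence anything. Therefore $P^*\dashv\vdash V^+$ and $\neg P^*\dashv\vdash\neg V^+\wedge V^-$. Now $\neg V^+$ amounts to

$$\neg\mathsf r[P]\ \wedge\ (\mathrm{No}\vee\neg\mathsf s[P])\ \wedge\ (\mathrm{Yes}\vee\neg\mathsf g[P]).$$

By disjointness and persistence, each disjunct of $V^-$ implies this. So $\neg P^*\dashv\vdash V^-$. All four claims follow from the form of $V^\pm$ and persistence.

The cases of $\wedge$ and $\vee$ are immediate.

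*Quantifiers, claims 1 and 2.* Under either assumption, $e$ is a bijection onto the domain of the relevant leaf. Witnesses and instances therefore transfer in both directions. To pass from $\forall y.\psi^*$ to its table bit, note that a false bit would supply a counterexample, contradicting the induction hypothesis.

*Existentials, claims 3 and 4.* A witness at the root is even, so it is some $e(y)$, and claim 3 for $\psi$ applies. Conversely, suppose $\psi^*(\vec x,y)$. If $e(y)$ is odd we have $\mathrm{No}$. Otherwise use claim 4 for $\psi$.

*Universals, claim 3.* Assume $\mathsf r[\forall y.\psi](\vec a)$ and take any $y$. If $e(y)$ is even, use claim 3 for $\psi$. If it is odd, we have $\mathrm{No}$ and $\mathsf g[\psi](\vec a,e(y))$, so claim 1 applies.

*Universals, claim 4.* Assume $\forall y.\psi^*$, and suppose the root bit is false. The table supplies one of two kinds of counterexample.

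- Some even $c$ has $\neg\mathsf r[\psi](\vec a,c)$. Take $y$ with $e(y)=c$. Claim 4 for $\psi$ gives $\mathrm{Yes}\vee\mathrm{No}$.
- Some $c$ has $\neg\mathsf g[\psi](\vec a,c)$. Under $\mathrm{No}$, this $c$ is a value of $e$, and claim 1 gives a contradiction. So $\mathrm{Yes}$ holds by $(\ast)$. ∎

*Proof of Theorem 3.2(a).* Introduce $\vec z$ with $e(\vec z)=\vec c$. We derive each premise of the starred instance of $\rho$ with parameters $\vec z$.

Assume $\vec y_i\,\mathsf N$ and $\alpha_i^*$. If some entry of $e(\vec y_i)$ is odd, we have $\mathrm{No}$. Otherwise claim 4 gives $\mathsf r[\alpha_i]$, $\mathrm{Yes}$ or $\mathrm{No}$; an absent $\alpha_i$ counts as true at every node. In the first case correctness gives $\mathsf r[\beta_i]$, and claim 3 gives $\beta_i^*$. Under $\mathrm{Yes}$ or $\mathrm{No}$, claim 2 or claim 1 transfers the premise from the corresponding leaf.

The rule now gives $\beta^*(\vec z)$. Since $\mathsf r[\beta](\vec c)$ fails, claim 4 gives $\mathrm{Yes}\vee\mathrm{No}$, which is $(\mathcal Au)\,\mathsf B$. The sentence $C$ does not depend on $u$. ∎

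## 5 Fork-Valid Rules Leave Halting Undecided

To prove Theorem 3.2(b), we interpret the whole untyped calculus on a fork.

### 5.1 Evaluation

Let $G$ be a set of closed terms. Define $t\Downarrow_G n$, for closed $t$, as the least relation closed under these clauses. We omit the subscript within them.

1. $0\Downarrow0$. If $a\Downarrow n$, then $Sa\Downarrow n+1$.
2. If $a\Downarrow m$ and $b\Downarrow n$, then $a=b$ has value $1$ when $m=n$, and $0$ otherwise.
3. If $a\Downarrow n$ with $n\le1$, then $\neg a\Downarrow1-n$.
4. $a\vee b\Downarrow1$ if either disjunct has value $1$, and $a\vee b\Downarrow0$ if both have value $0$.
5. $\mathcal Af\Downarrow0$ if $fn\Downarrow0$ for some numeral $n$. Also $\mathcal Af\Downarrow1$ if $fn\Downarrow1$ for all numerals $n$ and $\mathcal Af\in G$.
6. $(\lambda x.b)\,t\,\vec v$ has any value that $b[t]\,\vec v$ has.
7. $\mathcal R\,a\,h\,m\,\vec v$ has any value that $a\,\vec v$ has, if $m\Downarrow0$. It has any value that $h\,k\,(\mathcal R\,a\,h\,k)\,\vec v$ has, if $m\Downarrow k+1$.

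From now on, plain $\Downarrow$ means that $G$ contains all closed terms. Write $t\sim_G t'$ if $t'$ results from $t$ by replacing some disjoint closed subterms, each having a $\Downarrow_G$-value, with closed terms of the same value.

**Lemma 5.1 (replacement).** *Values are unique. If $G$ is closed under $\sim_G$, then $t\Downarrow_G n$ and $t\sim_G t'$ imply $t'\Downarrow_G n$.*

*Proof.* Uniqueness follows by induction on evaluations, since the shape of a term determines which numbered clause applies.

A second induction shows that if $t$ has a value, then $t\,\vec v$ has none for nonempty $\vec v$. After clauses 1–5, no clause matches $t\,\vec v$. After clauses 6 and 7, the only possibility is the same reduction with $\vec v$ appended.

For replacement, use induction on the evaluation of $t$. If all of $t$ is replaced, uniqueness suffices. By the previous paragraph, no $t_0$ with $t=t_0\vec v$ and $\vec v$ nonempty can be replaced. So in the remaining case $t'$ matches the same clause as $t$. The premises of that clause are again related by $\sim_G$, because the replaced subterms are closed and so unaffected by substitution. Apply the induction hypothesis, and in clause 5 use the closure of $G$. ∎

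### 5.2 The Model

Second-order arithmetic $Z_2$ defines $\Downarrow$ and proves Lemma 5.1 for it. By induction on primitive recursive definitions, it also proves that their terms evaluate correctly. Let $M$ be a countable model of $Z_2$ with nonstandard numbers, and put

$$G=\{t\text{ standard and closed}: M\models t\Downarrow1\}.$$

At $\mathsf r$ we evaluate standard terms by $\Downarrow_G$, and at $\mathsf s$ by $\Downarrow$. At $\mathsf g$ we evaluate $M$'s closed terms by $M$'s relation $\Downarrow$. A term is *true* at a node if it has value $1$ there.

By induction, values at the root persist to both leaves. The condition $\mathcal Af\in G$ handles universals at $\mathsf g$. Hence $t\sim_G t'$ implies the corresponding relation in $M$. By Lemma 5.1 inside $M$, the set $G$ is closed under $\sim_G$. So replacement holds at all three nodes.

A judgment *holds* if, at each node, every substitution of that node's closed terms which makes the hypotheses true makes the conclusion true.

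**Lemma 5.2 (soundness).** *The rules of RGA and all fork-valid rules preserve holding.*

*Proof.* The structural rules are immediate. Substitution of equals is replacement. Replacement also lets us treat any $a$ with $a\,\mathsf N$ true as a numeral. The remaining rules of RGA then restate clauses 1–7, their inversions, or uniqueness of values, with two exceptions.

Induction uses ordinary induction at $\mathsf r$ and $\mathsf s$, and $M$'s induction at $\mathsf g$. Universal introduction is immediate at the leaves. At the root, the hypotheses persist to $\mathsf g$, so the conclusion is true at $\mathsf g$ and belongs to $G$. Clause 5 then applies.

Now take an instance of a fork-valid rule whose premises hold, and a substitution making $\Gamma$ true at the root. Replace the parameters by their values. Define a fork with $D=\mathbb N$ and $D_{\mathsf g}$ the numbers of $M$. Put a tuple into $P$ or $\neg P$ at a node when the term substituted for $P$ has value $1$ or $0$ there, respectively.

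By induction on schematic formulas, forcing agrees with truth of the instance. For a universal at the root, this is exactly clause 5. Since $\Gamma$ is true at all three nodes, the premises hold in the fork. Fork-validity makes the conclusion true at the root. For a substitution at a leaf, argue in the same way using Lemma 3.1. ∎

RGA decides primitive recursive predicates, so their instances have values at the root. By persistence to $\mathsf s$, these are the correct values. It follows that a true Π₁ sentence is true at the root whenever $M$ satisfies it.

*Proof of Theorem 3.2(b).* Let $E\subseteq\Pi$ be finite. The set of nonhalting machines is not r.e., so there is a nonhalting $k$ that the true theory $Z_2+E$ does not prove nonhalting. Choose $M\models Z_2+E+\exists y\,T(k,y)$.

Then $E$ is true at the root. But $\exists y.T(k,y)$ has value $0$ at $\mathsf s$ and value $1$ at $\mathsf g$, so it has no value at the root. Hence $H$ is not true there, and $E\vdash H$ is not derivable.

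For the second claim, the consequences of $Z_2+\Pi$ form a Σ₂ set, whereas the true Π₂ sentences do not. So some $M\models Z_2+\Pi$ falsifies a true sentence $\forall x\exists y.P(x,y)$. All of $\Pi$ is now true at the root. So is $H$, because each standard halting question has a value there and $M\models H\Downarrow1$.

Let $u=\lambda x.\exists y.P(x,y)$. By Lemma 2.2, the premise of ATI for $u$ is true at the root. Its conclusion is not, since the leaves give $\mathcal Au$ different values. ∎

## 6 Below the Halting Problem, Weaker Rules Exist

The sentence $H$ is uniform in the machine, and it concerns a Turing-complete set. Neither feature can be dropped from Theorem 3.3. In particular, Ford's theorem that each totality question is decided (`totality_decided`) follows from logical rules weaker than ATI.

**Theorem 6.1 (sharpness).** *Let $P$ be primitive recursive, and suppose $W=\{x:\exists y\,P(x,y)\}$ is not Turing complete. There is a set $\mathcal L$ of logical rules, all derivable in OGA, such that $\mathrm{RGA}+\mathcal L$*

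1. *proves $\forall x.(\exists y.P(x,y))\,\mathsf B$;*
2. *proves $(\forall x\exists y.Q(x,y))\,\mathsf B$ for every primitive recursive binary predicate $Q$;*
3. *derives neither $H$ nor ATI from $\Pi$.*

The idea is to give each rule a premise that no nonstandard structure computable from $W$ can satisfy. We use Arslanov's completeness criterion [2; 4, §2.22]: an r.e. set is Turing complete if it computes a total function $f$ with $f(k)\ne\phi_k(k)$ whenever $\phi_k(k)$ is defined. Here $\phi_k$ is the $k$-th partial computable function.

**Lemma 6.2.** *For each primitive recursive binary predicate $Q$ there is a schematic sentence $\mathrm{Ax}_Q$, with a distinguished binary letter $L$, such that:*

- *it asserts that all its letters are decided;*
- *RGA proves an instance of it with $Q$ in place of $L$;*
- *in each of its $W$-computable classical models, every element is named by exactly one numeral, and $L$ is $Q$ under this naming.*

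*Proof.* Let $J(k,y)$ say that $\phi_k(k)$ halts within $y$ steps. Let $d(k,y)$ be $1$ if it does so with output $0$, and $0$ otherwise. Take a graph letter for $0$, for $S$, and for each function used in defining $Q$, $\le$, $J$ and $d$.

The sentence $\mathrm{Ax}_Q$ says that the letters are decided, that the graphs are total and single-valued, and that $L$ agrees with the characteristic function of $Q$. It also contains, in relational form, the successor axioms, the defining equations, and the universal closures of

$$0\le z,\qquad y\le z\wedge y\ne z\to Sy\le z,\qquad J(k,y)\wedge y\le z\to d(k,z)=d(k,y).$$

Implications are written as disjunctions. Lemma 2.1(c) proves the intended instance.

In any model, the numerals are distinct and the functions are correct on them. An element $c$ that is not a numeral lies above every numeral. Let $f(k)$ be $1$ if the model has $d(k,c)=1$, and $0$ otherwise. By the last axiom, $f(k)\ne\phi_k(k)$ whenever the latter is defined. The model computes $f$, so by Arslanov's criterion it is not $W$-computable. ∎

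*Proof of Theorem 6.1.* Let $\mathcal L$ consist of the rules

$$\mathrm{Ax}_P\Rightarrow\forall x.(\exists y.L(x,y))\,\mathsf B,\qquad\quad\mathrm{Ax}_Q\Rightarrow(\forall x\exists y.L(x,y))\,\mathsf B\quad\text{for each }Q.$$

Each follows from ATI, since its premise makes $L$ decided. Lemma 6.2 gives claims 1 and 2. We prove claim 3 by realizability.

A *certificate* for $t\Downarrow n$ is defined inductively. It records $t$, $n$, the last clause used, and certificates for that clause's premises. For $\mathcal Af\Downarrow1$, the infinitely many premises are supplied by an index of a total $W$-computable function. A judgment is *realized* if some partial $W$-computable function maps any closing substitution, together with certificates of truth for the hypotheses, to a certificate of truth for the conclusion.

*The rules of RGA preserve realizability.* By the recursion theorem, the proof of Lemma 5.1 transforms certificates effectively, given certificates for the replaced subterms and their replacements. This handles substitution of equals, and lets us replace terms satisfying $\mathsf N$ by numerals. Universal introduction forms an index by the s-m-n theorem. Induction iterates the function for the step. The rules with impossible premises are vacuous. All other rules compose functions, or assemble and take apart finitely many certificates.

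*So do the rules of $\mathcal L$.* A certificate for an instance of $\mathrm{Ax}_Q$ yields, uniformly in $W$, a certificate for the value of each atom at numerals. These values form a $W$-computable classical model of $\mathrm{Ax}_Q$. By Lemma 6.2 it is standard. We can therefore compute the element named by a numeral, and find by search the numeral naming an element.

For the first rule, given $x$, find its numeral $n$ and ask whether $n\in W$. If so, search for $y$ with $L(x,y)$ true. If not, every $L(x,y)$ is false, and the atomic certificates assemble into one for $\neg\exists y.L(x,y)$.

For the rule indexed by $Q$, suppose first that $\forall x\exists y\,Q(x,y)$ is true. Then searching for each $y$ certifies $\forall x\exists y.L(x,y)$. Otherwise build a fixed counterexample $n$ into the realizer, and certify the negation at the element that $n$ names.

Finally, every member of $\Pi$ has a certificate, obtained from a realizer for the decidedness of its matrix. A certificate for $H$ would compute the halting problem from $W$. So $H$ is not derivable from $\Pi$, and hence neither is ATI. ∎

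## 7 The Same Gap in Heyting Arithmetic

In this section schematic formulas are built from atoms and falsity by $\wedge,\vee,\to,\forall,\exists$. For a set $\mathcal L$ of such sentences, $\mathrm{HA}+\mathcal L$ is Heyting arithmetic with the universal closures of all their arithmetical substitution instances. Read in HA, the sentence $H$ is Σ₁ excluded middle.

**Theorem 7.1 (gap theorem).** *Let $\mathcal L$ be any set of classically valid relational first-order sentences, with or without equality. If $\mathrm{HA}+\mathcal L$ proves $H$, then $\mathrm{HA}+\mathcal L=\mathrm{PA}$.*

We use four standard facts. PA proves the consistency of each of its finite subtheories [8]. The theory $\mathrm{ACA}_0$ proves the completeness theorem, and it is conservative over PA [14]. Finally, PA and HA have the same Π₁ theorems [17].

*Proof.* A proof of $H$ uses finitely many schemata. Let $\theta$ be their conjunction, written with disjoint letters. Let $F$ be a finite set of HA axioms containing those used, the successor axioms, and the defining equations of all functions involved.

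Give forks the usual Kripke clause for implication, and drop the relations for $\neg P$. A *chain* is a fork with the node $\mathsf s$ removed.

*Step 1: countermodels.* Reason in $\mathrm{ACA}_0$. Since $F$ is consistent, the machines it classically proves nonhalting form an r.e. set of nonhalting machines. So this set misses some nonhalting $k$. Take a countable model $M$ of $F+\exists y\,T(k,y)$, with its satisfaction relation. Its numerals form a copy of $\mathbb N$ with infinite complement.

Put $\mathbb N$ at $\mathsf r$ and $\mathsf s$, and $M$ at $\mathsf g$. In both the fork and the chain, the root forces $F$. For an induction axiom, this follows from its truth at the leaves and induction on the forcing relation at the root. The root does not force $H$. So some instance of $\theta$ fails, and it fails at the root because the leaves are classical.

Reading the substituted formulas as relations gives a fork and a chain that refute $\theta$. Only finitely many formulas are involved, so their forcing relations exist by arithmetical comprehension.

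*Step 2: internal tables.* Define correct tables for forks and for chains as in Section 4.1, with condition 3 saying that $\mathsf r[\theta]$ fails. The two resulting trees depend only on $\theta$. By Step 1 and Lemma 4.1, $\mathrm{ACA}_0$ proves that both are infinite. These statements are Π₁, so HA proves them. The construction of Lemma 4.2 therefore gives both tables in $\mathrm{HA}+H$, with no extra hypothesis.

*Step 3: simulation.* Assume $\forall x(u(x)\vee\neg u(x))$. Put $\mathrm{Yes}:=\forall x\,u(x)$, $\mathrm{No}:=\exists x\,\neg u(x)$ and $P^*:=V^+$.

For the chain, assume also $\neg\mathrm{Yes}$ and omit the terms involving $\mathsf s$. Claim 2 of Lemma 4.3 is then vacuous. For the fork, assume instead $\neg\mathrm{Yes}\to\mathrm{No}$.

The proof of Lemma 4.3 goes through, with new cases for falsity and implication. Falsity is trivial, and so are claims 1 and 2 for an implication $\alpha\to\beta$. Claim 3 is the argument that verified the premises at the end of Section 4.

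For claim 4, assume $\alpha^*\to\beta^*$, and suppose the root bit is false. Then some node $w$ has $w[\alpha]$ and $\neg w[\beta]$.

- If $w=\mathsf r$, claim 3 gives $\alpha^*$, hence $\beta^*$. Claim 4 gives $\mathrm{Yes}\vee\mathrm{No}$.
- If $w=\mathsf g$, claim 1 makes $\mathrm{No}$ contradictory. So $\mathrm{Yes}$ holds by $(\ast)$.
- If $w=\mathsf s$, we are in the fork, and claim 2 gives $\neg\mathrm{Yes}$. The extra assumption gives $\mathrm{No}$.

*Step 4: conclusion.* In either setting, the axiom $\theta^*$ and claim 4 give $\mathrm{Yes}\vee\mathrm{No}$. The chain thus proves $\neg\mathrm{Yes}\to\mathrm{No}$, which discharges the assumption made for the fork. So for every formula $u$ we have

$$\forall x(u\vee\neg u)\ \to\ \forall x\,u\ \vee\ \exists x\,\neg u .$$

Induction on formulas now gives full excluded middle. The reverse inclusion holds because $\mathcal L$ is classically valid. ∎

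The theories $\mathrm{HA}+\Sigma_n\text{-LEM}$, with excluded middle for $\Sigma_n$ formulas, form a strict hierarchy below PA [1]. By Theorem 7.1, none of them with $n\ge1$ is axiomatized over HA by an intermediate predicate logic.

## 8 Related Work

**Grounded arithmetic.** The systems and the question come from Ford [5]. He shows that ATI decides the searches and that RGA does not. That separation leaves open which rules lie between the two systems.

**Logics that make arithmetic classical.** Particular logics have long been known to collapse constructive arithmetic. The constant-domain schema is a familiar example. Nepeivoda [12], working with the ω-rule, shows that finite-valued superintuitionistic logics and the logic of linear chains make arithmetic classical. De Jongh, Verbrugge and Visser [3] study HA over intermediate propositional logics. Akama, Berardi, Hayashi and Kohlenbach [1] and Fujiwara and Kurahashi [6] study classical principles restricted by formula complexity. Theorem 7.1 covers all intermediate predicate logics at once, and we know of no earlier statement of it.

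**Methods.** Placing the standard model below nonstandard ones is Smoryński's construction [15]. Section 5 adapts it to Ford's untyped terms, in the manner of Kripke semantics for Nelson's strong negation [11]. Making an object depend on the first counterexample to a universal is Grilliot's trick [7]. Theorem 3.2 resembles Jankov's theorem on characteristic formulas [9], with ATI playing that role for forks. The new step is to apply these ideas to an arbitrary rule: its proof of $H$ shows that it has a countermodel, and $H$ then builds that countermodel internally.

**Nonstandard models.** Lemma 6.2 is a variant of Tennenbaum's theorem [16], and Section 6 uses a form of Kleene's realizability [10]. Using Tennenbaum's phenomenon to pin down arithmetic inside constructive predicate logic is an idea of Plisko [13].

## 9 Conclusion and Outlook

Over RGA with true Π₁ sentences, OGA is the least extension by logical rules that decides halting uniformly. Weaker logical rules can decide each totality question, and can uniformly decide any given incomplete search. Once they prove $H$, they give all of ATI.

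We have not determined whether the Π₁ sentence in Theorem 3.3 can be removed when $H$ is proved outright. It is used only in Lemma 4.2, to assert that the tree of tables is infinite. In HA, the provable consistency of finite subtheories supplies this assertion. We have no corresponding argument for RGA.
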